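\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2.5cm,right=3cm]{geometry}
\usepackage[comma]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title{Efficient inference for the stiff hypoelliptic FitzHugh--Nagumo model\\ with full observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic theory of contrast estimators for hypoelliptic diffusions takes the sampling step $\Delta$ to be much smaller than every time scale of the system. We remove this requirement for the stationary FitzHugh--Nagumo model, with both coordinates observed at $n$ times, $n\Delta\to\infty$ and $n\Delta^2\to0$. The unknown time scale $\eps$ of the membrane potential tends to zero, no faster than some power of $\Delta$, and $\Delta/\eps$ may have any limit in $[0,\infty]$. We prove local asymptotic normality for all five parameters and compute the Fisher information. Using a new discretization scheme, we construct a single estimator which is efficient in all these regimes. If $\Delta/\eps$ stays bounded, the spikes occupy a vanishing fraction of the sample but carry a positive share of the information on $\eps$. If $\Delta/\eps\to\infty$, the time scale can still be estimated: $\sqrt n(\hat\eps/\eps-1)$ converges to $\mathcal N(0,4)$, and this is optimal.
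\end{abstract}

\textit{Keywords:} hypoelliptic diffusions, FitzHugh--Nagumo model, slow--fast systems, local linearization, local asymptotic normality

\section{Introduction}

Stochastic models of a neuron have two features which complicate inference. The noise may enter only some of the equations, and the coordinates move at very different speeds. The first feature has received much attention. This paper treats the two together.

The standard example is the FitzHugh--Nagumo system
\begin{equation}\label{eq:model}
\begin{cases}
\eps\,dX_t=(f(X_t)-Y_t-s)\,dt,\\
dY_t=a(X_t,Y_t)\,dt+\sigma\,dW_t,
\end{cases}
\qquad f(x)=x-x^3,\quad a(x,y)=\gamma x-y+\beta .
\end{equation}
Here $X$ is the membrane potential, $Y$ is the recovery variable and $W$ is a Brownian motion. The small parameter $\eps$ sets the duration of the fast transitions of $X$, which we call spikes. We want to estimate $\eps,\sigma,s,\gamma,\beta$ from observations of $Z=(X,Y)$ with step $\Delta$.

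Contrast estimators for such systems were built by \citet{DS} from an It\^o--Taylor expansion, and by \citet{Mel} from the local linearization of \citet{Oz}. \citet{GY} proved joint asymptotic normality in a general setting, and \citet{IB} weakened the condition relating $n$ and $\Delta$. Splitting schemes are another option, and \citet{JCD} study how to choose one for a FitzHugh--Nagumo model. Lower bounds based on the Malliavin calculus go back to \citet{Gob}. They were extended to the diffusion parameter of degenerate systems by \citet{FO}.

The limit theorems in these works keep the coefficients fixed. For \eqref{eq:model} this means $\Delta/\eps\to0$. The restriction is built into the approximations: the mean used by \citet{Mel}, for instance, is a polynomial of degree two in $\Delta/\eps$. Her experiments single out $\eps$ as the most delicate parameter, and she lists the sensitivity to the step among the remaining problems. The literature on multiscale inference, such as \citet{PS}, has a different target, namely the parameters of a limiting equation from which the fast scale has been removed. To the best of our knowledge, it is not known how well \eqref{eq:model} can be estimated when the sampling does not resolve the fast motion.

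We answer this question for stationary observations of both coordinates. We assume $n\Delta\to\infty$, $n\Delta^2\to0$, $\eps\to0$, and $\eps\ge\Delta^p$ for some $p$, which may be arbitrarily large. For every limit $\rho\in[0,\infty]$ of $\Delta/\eps$, Theorem~\ref{thm:lan} gives the local asymptotic normality of the exact likelihood, with an explicit information matrix. The optimal errors have the following orders:
\[
\log\eps:\ \sqrt{\frac{\Delta}{n(\Delta+\eps)}},\qquad
\sigma:\ \frac1{\sqrt n},\qquad
s:\ \sqrt{\frac{\Delta\wedge\eps}{n}},\qquad
\gamma,\beta:\ \frac1{\sqrt{n\Delta}} .
\]
Theorem~\ref{thm:est} provides one estimator which attains the efficiency bound for every $\rho$ and needs no prior knowledge of the size of $\eps$. In particular, a time scale far below the sampling step is recovered with relative error of order $n^{-1/2}$, and stiffness makes the stimulus $s$ easier to estimate.

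There are two main ingredients. The first is a scheme. We drive the nonlinear equation for $X$ by the chord joining two consecutive observations of $Y$, and we linearize only in the remaining Brownian bridge. The second concerns the steps which contain an unresolved spike. Their law is far from Gaussian, and for the lower bound one must show that no estimator can profit from them. Revealing the spike on a finer grid does not show this, since it reveals too much about $\eps$. We convert a change of $\eps$ into a change of the length of the step, and we insert the extra time at a moment when the process is moving slowly.

Section~\ref{sec:model} gives the assumptions and the limit of the invariant law. The scheme is constructed in Section~\ref{sec:scheme}. Section~\ref{sec:est} contains the two theorems, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Model and assumptions}\label{sec:model}

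The data are $Z_i=Z_{i\Delta}$, $0\le i\le n$. The parameter is $\theta=(\log\eps,\log\sigma,s,\gamma,\beta)$, and its true value $\theta_n$ depends on $n$. We usually omit the index $n$. We write
\[
U(z)=f(x)-y-s,\qquad U_t=U(Z_t)=\eps\dot X_t,\qquad \rho_n=\Delta/\eps .
\]
We work under the following assumptions.
\begin{itemize}
\item[\textbf{A1}] $Z_0$ follows the invariant law $\nu=\nu_\theta$ of \eqref{eq:model}.
\item[\textbf{A2}] $n\Delta\to\infty$ and $n\Delta^2\to0$.
\item[\textbf{A3}] $\eps\to0$, $\eps\ge\Delta^p$ for some fixed $p$, and $\rho_n\to\rho\in[0,\infty]$. The parameters $\sigma,s,\gamma,\beta$ have finite limits, denoted by the same letters, with $\sigma>0$.
\end{itemize}
Existence and uniqueness of $\nu$ are part of Lemma~\ref{lem:erg}. The law of the sample is denoted by $\Pb^n_\theta$.

Put $x_f=1/\sqrt3$ and $y_f=f(x_f)$. In the coordinates $(x,u)$, where $u=y+s$, the curve $\{U=0\}$ has two stable branches: $x_+(u)>x_f$ for $u<y_f$, and $x_-(u)<-x_f$ for $u>-y_f$. They end at the \emph{folds} $\pm(x_f,y_f)$. From a fold, the process jumps to $\pm(-2x_f,y_f)$ along a horizontal \emph{spike segment}. The profile of the jump is the solution of
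\[
\dot x_*=f(x_*)-y_f=-(x_*-x_f)^2(x_*+2x_f),\qquad x_*(0)=0 .
\]
Let $a_\pm(u)=a(x_\pm(u),u-s)$. Let $\pi$ be the probability measure on the stable branches whose densities in $u$ are
\begin{equation}\label{eq:pi}
\pi_+(u)=\frac{\lambda}{\sigma^2}\int_{u\vee(-y_f)}^{y_f}e^{2\sigma^{-2}\int_t^ua_+}dt,\qquad
\pi_-(u)=\frac{\lambda}{\sigma^2}\int_{-y_f}^{u\wedge y_f}e^{2\sigma^{-2}\int_t^ua_-}dt .
\end{equation}
The normalizing constant $\lambda>0$ is the total probability flux between the branches, that is, the rate of the jumps.

\begin{prop}\label{prop:limit}
Under (A3), $\nu\to\pi$ and $\eps^{-1}U^2\nu\to\mu$ weakly, with convergence of all moments. The measure $\mu$ is the sum of $\sigma^2\pi/(2|f'|)$ and of the measures $\frac\lambda2|U|\,dx$ on the two spike segments. Moreover, $\eps^{-1/2}\int gU\,d\nu\to0$ for every bounded, $\pi$-a.e.\ continuous function $g$.
\end{prop}

\section{Discrete model}\label{sec:scheme}

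\subsection{Linearization along the chord}

Consider a step of length $\ell$ from $z=(x,y)$ to $z'=(x',y')$, and put $D=y'-y$. For the data $\ell=\Delta$; shorter steps appear in the proofs. Let $\bar x$ solve
\[
\eps\dot{\bar x}_t=f(\bar x_t)-y-tD/\ell-s,\qquad \bar x_0=x .
\]
The deviation of $Y$ from its chord is close to $\sigma B$, where $B$ is a Brownian bridge on $[0,\ell]$. The linear response of $X_t$ to this deviation is $-\sigma\int_0^tG(t,u)B_u\,du$, and it has variance $\sigma^2v_t$, where
\[
G(t,u)=\frac1\eps\exp\Big(\frac1\eps\int_u^tf'(\bar x)\Big),\qquad
v_t=\int_0^t\!\!\int_0^tG(t,u)G(t,u')\Big(u\wedge u'-\frac{uu'}\ell\Big)du\,du' .
\]
We keep the mean of the quadratic response as well, and set
\[
m=\bar x_\ell+\frac{\sigma^2}2\int_0^\ell G(\ell,t)f''(\bar x_t)v_t\,dt,\qquad v=v_\ell .
\]
The residuals and the approximate log-likelihood of the step are
\begin{equation}\label{eq:q}
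\zeta=\frac{D-\ell a(z)}{\sigma\sqrt\ell},\qquad \xi=\frac{x'-m}{\sigma\sqrt v},\qquad
q_\theta(z,z')=-\frac{\zeta^2+\xi^2+\log v}2-2\log\sigma .
\end{equation}
If $\ell\ll\eps$, then $v\sim\ell^3/(12\eps^2)$, which agrees with the covariance matrix of \citet{Mel}. If $\ell\gg\eps$ and $z$ is on a stable branch, then $v\sim\eps/(2|f'(x)|^3)$ for small $D$.

\subsection{Accuracy of the scheme}

In this subsection $f$ is any smooth function, $a$ is any affine function, and $\theta$ includes all the coefficients of $a$. The parameter $\sigma$ stays in a compact subset of $(0,\infty)$. Put $\tau=\ell\wedge\eps$. For $M\ge2$ consider the following condition.
\begin{itemize}
\item[$\mathbf{H}_M$] The quantities $\sup|f^{(j)}|$ for $1\le j\le6$, $|z|$, $|U(z)|$ and the absolute values of the coefficients of $a$ are at most $M$. Moreover, $\exp(t\sup f'/\eps)\le Me^{-t/(M\tau)}$ for $0\le t\le\ell$.
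\end{itemize}
It covers long steps with contracting dynamics, and steps with arbitrary dynamics which are not much longer than $\eps$. Let
\[
\kappa=1+|U(z)|/\sqrt\ell,\qquad b=\sqrt\ell+(\tau/\eps)|U(z)| .
\]
The \emph{unit directions} are the derivatives $\kappa^{-1}\eps\partial_\eps$, $\sigma\partial_\sigma$, $\sqrt\tau\,\partial_s$ and $\ell^{-1/2}\partial_c$, where $c$ is a coefficient of $a$. For a second parameter $\theta'$, let
\[
\eta=\kappa|\log(\eps'/\eps)|+|\log(\sigma'/\sigma)|+|s'-s|/\sqrt\tau+\eta_a,\qquad \eta_a=\sqrt\ell\,|a'-a|,
\]
where $|a'-a|$ is the distance between the coefficients. The signs $\lesssim$ and $O(\cdot)$ hide a factor $CM^C$. For a random variable, $O(\cdot)$ refers to every $L^k$ norm.

\begin{prop}\label{prop:step}
There is $C_0$ such that the following holds under $(H_M)$ when $\ell\le M^{-C_0}$. The variable $Z_\ell$ has a density $p_\theta(z,\cdot)$. For unit directions $\partial,\partial'$ and $q=q_\theta(z,Z_\ell)$:
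\begin{itemize}
\item[(i)] $\zeta$, $\xi$ and $\partial q$ are $O(1)$.
\item[(ii)] $|\E\,\partial q|\lesssim\sqrt\ell\,b$, and $\E[\partial q\,\partial'q]$ differs by $O(\sqrt\ell)$ from its value for independent standard normal $\zeta,\xi$.
\item[(iii)] If $(H_M)$ holds on the segment $[\theta,\theta']$ and $\eta\le1/2$, then
\[
\Big\|\sqrt{p_{\theta'}}-\sqrt{p_\theta}-\tfrac12(\theta'-\theta)\cdot\nabla q_\theta\,\sqrt{p_\theta}\Big\|_{L^2}\lesssim\eta(\sqrt\ell+\sqrt\eta)+\eta_ab .
\]
In particular, $\|\sqrt{p_{\theta'}}-\sqrt{p_\theta}\|_{L^2}\lesssim\eta$.
\end{itemize}
\end{prop}

The constants do not depend on $\ell/\eps$.

\section{Parameter estimation}\label{sec:est}

\subsection{Contrast and efficiency bound}

We return to \eqref{eq:model} and $\ell=\Delta$. The contrast uses only the steps on which the scheme is accurate. Let $\G_K=\G_K(\theta)$ be the set of $z$ with $|z|\le K$ such that
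\[
\Delta\le\eps\log K,\qquad\text{or}\qquad f'(x)\le-\frac1K\ \text{ and }\ |U(z)|\le\frac{1\wedge f'(x)^2}{100}.
\]
With $K_n=\log(1/(n\Delta^2))$, define
\[
S_n(\theta)=\sum_{i<n:\,Z_i\in\G_{K_n}}\nabla q_\theta(Z_i,Z_{i+1}),\qquad
F_n(\theta)=\sum_{i<n:\,Z_i\in\G_{K_n}}(\nabla q_\theta\nabla q_\theta^T)(Z_i,Z_{i+1}).
\]
The matrix of rates is
\[
R_n=R_n(\eps)=\sqrt n\;\mathrm{diag}\Big(\sqrt{1+\eps/\Delta},\ 1,\ \sqrt{1/\Delta+1/\eps},\ \sqrt\Delta,\ \sqrt\Delta\Big).
\]
The first lemma says that the discarded steps carry a vanishing part of the information.

\begin{lemma}\label{lem:discard}
Assume (A1)--(A3). Let $\theta_n'=\theta_n+\alpha_n\sqrt nR_n^{-1}u_n$, with $u_n$ bounded and $\Delta^2\le\alpha_n\le n^{-1/2}$. Let $h_n(z)=\|\sqrt{p_{\theta_n'}(z,\cdot)}-\sqrt{p_{\theta_n}(z,\cdot)}\|_{L^2}$. Then
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\ \alpha_n^{-2}\int_{\G_K^c}h_n^2\,d\nu=0 .
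\]
\end{lemma}

To write the information matrix, put
\[
\varphi(r)=\frac{1-e^{-r}}r,\qquad\psi(r)=\varphi(2r)-\varphi(r)^2,\qquad k(r)=-\frac{r\psi'(r)}{\psi(r)},
\]
and, with $B$ a Brownian bridge on $[0,1]$,
\[
\Gamma(\rho)=\int_{\mathbb R}\Big[\mathrm{Var}\int_0^1\frac{B_u\,du}{\dot x_*(t+\rho u)}\Big]^{-1}dt .
\]
For $0<\rho<\infty$ and $r=\rho|f'(x)|$, let
\begin{align*}
I_{11}&=\frac\rho{1+\rho}\int\Big(\frac{\frac12re^{-2r}+r^2\varphi'(r)^2}{\psi(r)}+\frac{k(r)^2}2\Big)d\pi+\frac{\lambda\,\Gamma(\rho)}{(1+\rho)\sigma^2},\\
I_{12}&=\sqrt{\frac\rho{1+\rho}}\int k(r)\,d\pi,\qquad
I_{33}=\frac1{(1+\rho)\sigma^2}\int\frac{(1-e^{-r})^2}{\psi(r)}\,d\pi .
\end{align*}
In the two extreme cases, let
\begin{align*}
\rho=0:&\qquad I_{11}=6\int\frac{d\pi}{|f'|}+\frac{9\lambda}{\sigma^2},\qquad I_{12}=0,\qquad I_{33}=\frac{12}{\sigma^2};\\
\rho=\infty:&\qquad I_{11}=\frac12,\qquad I_{12}=1,\qquad I_{33}=\frac2{\sigma^2}\int|f'|\,d\pi .
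\end{align*}
In all cases $I_{21}=I_{12}$, $I_{22}=4$, the block of $(\gamma,\beta)$ is $\sigma^{-2}\int(x,1)^T(x,1)\,d\pi$, and the other entries vanish.

\begin{theorem}\label{thm:lan}
Assume (A1)--(A3), and put $\Psi_n=R_n^{-1}S_n(\theta_n)$. The matrix $I$ is positive definite. Under $\Pb^n_{\theta_n}$,
\[
\Psi_n\xrightarrow{\mathcal D}\mathcal N(0,I),\qquad R_n^{-1}F_n(\theta_n)R_n^{-1}\xrightarrow{\Pb}I,
\]
and for every bounded sequence $u_n\in\mathbb R^5$,
\[
\log\frac{d\Pb^n_{\theta_n+R_n^{-1}u_n}}{d\Pb^n_{\theta_n}}=u_n^T\Psi_n-\frac12u_n^TIu_n+o_{\Pb}(1).
\]
\end{theorem}

The local asymptotic minimax theorem \citep[Theorem 3.11.5]{VW} now applies. For any estimators $T_n$ and any bowl-shaped loss $l$,
\begin{equation}\label{eq:minimax}
\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|R_n(\theta-\theta_n)|\le c}\E_\theta\,l(R_n(T_n-\theta))\ge\E\,l(\mathcal N(0,I^{-1})).
\end{equation}
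The term of $I_{11}$ which contains $\lambda$ comes from the spikes. It is positive for every finite $\rho$, although $\nu(|U|>c)=O(\eps)$ for each $c>0$.

\subsection{Efficient estimator}

We start from explicit estimators based on $J=\{i<n:2\le X_i\le3\}$. Let $(\tilde\gamma,\tilde\beta)$ be the least squares coefficients of $(Y_{i+1}-Y_i)/\Delta+Y_i$ on $(X_i,1)$, $i\in J$. Let
\begin{gather*}
\tilde\sigma^2=\frac1{n\Delta}\sum_{i<n}(Y_{i+1}-Y_i)^2,\qquad \tilde s=\frac1{|J|}\sum_{i\in J}(f(X_i)-Y_i),\\
\tilde\eps=\frac2{\tilde\sigma^2|J|}\sum_{i\in J}|f'(X_i)|\,(f(X_i)-Y_i-\tilde s)^2 .
\end{gather*}
Regard $\sum_{i\in J}q_\theta(Z_i,Z_{i+1})$ as a function of $(\eps,s)$, with the other parameters set to $\tilde\sigma,\tilde\gamma,\tilde\beta$. Let $(\check\eps,\check s)$ be its critical point closest to $(\tilde\eps,\tilde s)$ in the coordinates $(\log\eps,s/\sqrt{\tilde\eps})$. Put $\check\theta=(\log\check\eps,\log\tilde\sigma,\check s,\tilde\gamma,\tilde\beta)$. An estimator is given an arbitrary value when its definition fails.

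\begin{lemma}\label{lem:prelim}
Under (A1)--(A3), $R_n(\check\theta-\theta_n)=O_{\Pb}(1)$.
\end{lemma}

We finish with Le Cam's one-step correction \citep{LY}. Let $\eps^\flat$ be the power of $2$ closest to $\check\eps$, and let $\bar\theta$ be the point of the lattice $R_n(\eps^\flat)^{-1}\mathbb Z^5$ closest to $\check\theta$. Define
\[
\hat\theta=\bar\theta+F_n(\bar\theta)^{-1}S_n(\bar\theta).
\]
This definition involves only the data, $n$ and $\Delta$.

\begin{theorem}\label{thm:est}
Under (A1)--(A3),
\[
R_n(\hat\theta-\theta_n)=I^{-1}\Psi_n+o_{\Pb}(1)\xrightarrow{\mathcal D}\mathcal N(0,I^{-1}).
\]
The estimator $\hat\theta$ attains the bound \eqref{eq:minimax} for every bounded continuous bowl-shaped loss. In particular, if $\Delta/\eps\to\infty$, then
\begin{gather*}
\sqrt n\Big(\frac{\hat\eps}\eps-1\Big)\xrightarrow{\mathcal D}\mathcal N(0,4),\qquad
\sqrt n\Big(\frac{\hat\sigma}\sigma-1\Big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac12\Big),\\
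\sqrt{\frac n\eps}\,(\hat s-s)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{\sigma^2}{2\int|f'|\,d\pi}\Big).
\end{gather*}
\end{theorem}

For $\rho=0$ the relative variance of $\hat\sigma$ is $1/4$, because both coordinates inform on $\sigma$, as in \citet{GY}. For $\rho=\infty$ this gain is lost. The distance of the observations from the curve $\{U=0\}$ then measures only the product $\eps\sigma^2$.

\section{Conclusions}\label{sec:concl}

Under (A1)--(A3), the sampling step need not resolve the fast time scale of the FitzHugh--Nagumo model. Linearization along the chord gives an efficient estimator for every limit of $\Delta/\eps$, and the information matrix separates the contribution of the spikes from that of the slow motion.

The results are asymptotic, and no numerical study is offered. They rely on exact observation of both coordinates: when $\eps\ll\Delta$, the information on $\eps$ lies in fluctuations of size $\sqrt\eps$. Measurement errors and observation of the potential alone are not covered. Proposition~\ref{prop:step} holds for a general $f$, but the analysis of the folds has been carried out only for the cubic.

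\section{Appendix}

\subsection{Properties of the scheme}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Put $\varsigma=\tau^{3/2}/\eps$. We use the weight $\omega_t=1+(\ell-t)/\tau$ and the norm $\|h\|=\sup_{t\le\ell}|h_t|/\omega_t$. A Brownian bridge satisfies $\|B\|=O(\sqrt\tau)$. An element of its Cameron--Martin space $H$ satisfies $\|h\|\le\sqrt\tau\,|h|_H$.

\textbf{Step 1: pathwise bounds.} Regard $X$ as a function of $\eps$ and of a continuous path $Y$. The solution of $\eps\dot w=f'(X)w+F$, $w_0=0$, satisfies
\begin{equation}\label{eq:resp}
|w_t|\lesssim\frac\tau\eps\,\omega_t^j\sup_u|F_u|\omega_u^{-j},\qquad j\ge0 .
\end{equation}
This follows from $(H_M)$ and $\omega_u\le\omega_t(1+(t-u)/\tau)$. Variation of constants for $u\mapsto f(X_u)-Y_t-s$ gives
\begin{equation}\label{eq:U}
U_t=e^{\int_0^tf'(X)/\eps}(U_0+y-Y_t)+\frac1\eps\int_0^te^{\int_u^tf'(X)/\eps}f'(X_u)(Y_t-Y_u)\,du .
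\end{equation}
Since $e^{-t/(M\tau)}\lesssim\omega_t\tau/\ell$, we get
\begin{equation}\label{eq:Unorm}
\|U\|\lesssim(\tau/\ell)|U_0|+\|Y-Y_\ell\| .
\end{equation}
Along the chord the right side is at most $(\tau/\ell)(|U_0|+|D|)$.

Let $\partial_h$ be the derivative with respect to the path $Y$ in the direction $h$. The derivative $\partial_s$ corresponds to $h=1$. Every derivative of $X$ solves an equation of the type in \eqref{eq:resp}. For $\partial_hX$ the forcing is $-h$, and for $\eps\partial_\eps X$ it is $-U$. For a higher derivative it is a sum of terms of two kinds: $f^{(j)}(X)$ times a product of lower derivatives, and $\eps\dot w$ for a lower derivative $w$. Induction gives, for $1\le i+j\le5$,
\begin{equation}\label{eq:der}
|(\eps\partial_\eps)^i\partial_{h_1}\cdots\partial_{h_j}X_t|\lesssim\frac\tau\eps\,\omega_t^C(1+\|U\|)^C\times
\begin{cases}\|h_1\|\cdots\|h_j\|,&j\ge1,\\ \|U\|,&j=0.\end{cases}
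\end{equation}

Along any path, $\partial_hX_\ell=-\int G^Xh$, where $G^X(t)=\eps^{-1}\exp(\int_t^\ell f'(X)/\eps)$. This kernel is positive, and it is at least $1/(e\eps)$ on $[\ell-\tau/M,\ell]$. The covariance $c(t,u)$ of the bridge is nonnegative, and it is at least $\tau/(8M)$ when $\ell-t$ and $\ell-u$ lie in $[\tau/(4M),\tau/(2M)]$. Hence, with $G=G(\ell,\cdot)$,
\begin{equation}\label{eq:low}
\iint G^X(t)c(t,u)G(u)\,dt\,du\gtrsim\varsigma^2,\qquad \varsigma^2\lesssim v\lesssim\varsigma^2 .
\end{equation}

At the chord, $v=\E(\partial_BX_\ell)^2$ and $m-\bar x_\ell=\frac12\sigma^2\E\,\partial_B^2X_\ell$. So \eqref{eq:Unorm} and \eqref{eq:der} give the following bounds, up to a polynomial in $|D|/\sqrt\ell$, for every product $\partial^j$ of one, two or three unit directions:
\begin{equation}\label{eq:mv}
|\partial^jm|\lesssim\varsigma,\qquad|\partial^j\log v|\lesssim1,\qquad|m-\bar x_\ell|+|\partial^j(m-\bar x_\ell)|\lesssim\varsigma\sqrt\tau .
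\end{equation}

\textbf{Step 2: Gaussian approximation.} Let $\Q$ be the law with $a=0$. Under $\Q$ we have $Y_t=y+tD/\ell+\sigma B_t$, where $D\sim\mathcal N(0,\sigma^2\ell)$ is independent of the bridge $B$. The true law has density
\[
\mathcal E=\exp\Big(\sigma^{-2}\int_0^\ell a(Z)\,dY-\tfrac12\sigma^{-2}\int_0^\ell a(Z)^2dt\Big).
\]
Let $\mathcal E_0$ be the same expression with $a(Z)$ replaced by $a(z)$. It is a function of $D$. As in \eqref{eq:resp}, $|X_t-x|\lesssim(\tau/\eps)(|U_0|+\sup|Y-y|)$, so $\sup|Z_t-z|=O(b)$. For $C_0$ large, $\mathcal E$ and $\mathcal E_0$ are therefore bounded in $L^8(\Q)$, and
\begin{equation}\label{eq:E}
\|\mathcal E-\mathcal E_0\|_{L^2(\Q)}\lesssim\sqrt\ell\,b .
\end{equation}
In particular, $O(\cdot)$ bounds pass from $\Q$ to the true law.

Fix $D$, and let $e=v^{-1/2}\int c(\cdot,u)G(u)\,du$. This is a unit vector of $H$, and its Wiener integral is $B(e)=v^{-1/2}\int GB$. Taylor's formula in $B$ and \eqref{eq:der} give
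\begin{equation}\label{eq:taylor}
X_\ell=\bar x_\ell-\sigma\sqrt v\,B(e)+N,\qquad N=O(\varsigma\sqrt\tau).
\end{equation}
More precisely, $N$ is a quadratic form in $B$ with mean $m-\bar x_\ell$, plus $O(\varsigma\tau)$. Odd moments of $B$ vanish, so
\[
\xi=-B(e)+O(\sqrt\tau),\qquad\E_\Q[\xi\mid D]=O(\tau),\qquad\E_\Q[\xi^2-1\mid D]=O(\tau).
\]
Under $\mathcal E_0\,d\Q$, the variables $\zeta$ and $B(e)$ are independent and standard normal. Also
\begin{equation}\label{eq:score}
\partial q=\frac{\partial m}{\sigma\sqrt v}\,\xi+(\xi^2-1)\,\partial\log(\sigma\sqrt v)+(\zeta^2-1)\,\partial\log\sigma+\frac{\sqrt\ell\,\partial a(z)}\sigma\,\zeta .
\end{equation}
Together with \eqref{eq:mv} and \eqref{eq:E}, this proves (i) and (ii).

\textbf{Step 3: the exact score.} We integrate by parts, as in \citet{Gob}. Let $\nabla_h$ be the derivative with respect to $B$ in the direction $h\in H$. By \eqref{eq:low}, $-\nabla_eX_\ell\gtrsim\varsigma$ on every path. Thus $X_\ell$ is a strictly monotone function of $B(e)$, with nonzero derivative, and $Z_\ell$ has a density.

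Let $\partial$ be one of the first three unit directions, taken with $D$ and $B$ fixed. Put $g=\partial e$. Then $g\perp e$, and $|g|_H=O(1)$ by \eqref{eq:der}. The field $A=B(g)e-B(e)g$ has zero Gaussian divergence, and $(\partial-\nabla_A)B(e)=0$. Set
\[
\varrho=\frac{(\partial-\nabla_A)X_\ell}{\nabla_eX_\ell},\qquad V=A+\varrho e,\qquad\text{so that}\qquad\nabla_VX_\ell=\partial X_\ell .
\]
For smooth compactly supported $F$, Gaussian integration by parts gives $\partial\,\E F(Z_\ell)=\E[F(Z_\ell)\mathcal H]$, where
\[
\mathcal H=\Big(\frac{D^2}{\sigma^2\ell}-1\Big)\partial\log\sigma+\varrho B(e)-\nabla_e\varrho+(\partial-\nabla_V)\log\mathcal E .
\]
By \eqref{eq:der} and the integral form of the remainder, the first and second derivatives of $N$ along $\partial,\nabla_e,\nabla_g$ are $O(\varsigma\sqrt\tau)$. Therefore
\[
\varrho=-\frac{\partial\bar x_\ell}{\sigma\sqrt v}+B(e)\,\partial\log(\sigma\sqrt v)+O(\sqrt\tau),\qquad
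\nabla_e\varrho=\partial\log(\sigma\sqrt v)+O(\sqrt\tau).
\]

The last term of $\mathcal H$ is $O(\sqrt\ell)$. To see this, note that $\int Y\,dY=yD+(D^2-\sigma^2\ell)/2$, so only $\int X\,dY$ needs an argument. Its derivative with respect to $Y$ in a direction $h\in\{e,g\}$ is $\int X\dot h\,dt+\int\partial_hX\,dY$. Its derivative along $\partial$ is $\int\partial X\,dY+(\partial\sigma)\int X\,dB$. Given $D$, the integrands $X$, $\partial_hX$ and $\partial X$ are adapted to the bridge, and they are $O(1)$ by \eqref{eq:resp} with $j=0$. The bridge is a Brownian motion plus the drift $-B_t/(\ell-t)$. So all these integrals are $O(\sqrt\ell)$.

Comparison with \eqref{eq:score} gives $\mathcal H=\partial q+O(\sqrt\ell)$. In a drift direction the weight is $\mathcal H=\sigma^{-1}\int(\partial a)(Z_t)\,dW_t=\partial q+O(b)$.

\textbf{Step 4: proof of (iii).} Let $\theta_t$, $0\le t\le1$, run along the segment. Write $p_t=p_{\theta_t}(z,\cdot)$ and $g_t=(\theta'-\theta)\cdot\nabla q_{\theta_t}$. Conditioning the weights of Step 3 on $Z_\ell$ gives $p_t-p_0=\int_0^t\dot l_up_u\,du$, with
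\[
\|\dot l_t-g_t\|_{L^2(p_t)}\lesssim\eta\sqrt\ell+\eta_ab .
\]
Apply the chain rule to $\sqrt{p_t+c}$ and let $c\downarrow0$. This gives $\sqrt{p_t}-\sqrt{p_0}=\frac12\int_0^t\dot l_u\sqrt{p_u}\,du$, whose $L^2$ norm is $O(\eta)$. By \eqref{eq:low}, \eqref{eq:mv} and \eqref{eq:score}, we have $g_0=O(\eta)$ and $g_t-g_0=O(\eta^2)$ under $p_t$. Finally,
\[
\|g_0(\sqrt{p_t}-\sqrt{p_0})\|_{L^2}^2\le\|g_0^2(\sqrt{p_t}+\sqrt{p_0})\|_{L^2}\,\|\sqrt{p_t}-\sqrt{p_0}\|_{L^2}\lesssim\eta^3 .
\]
So $\dot l_t\sqrt{p_t}$ can be replaced by $g_0\sqrt{p_0}$ with the stated error.
\end{proof}

\subsection{Auxiliary results}

From now on $f(x)=x-x^3$. Translating $y$ and $\beta$, we take the true value of $s$ to be $0$. The generator is
\[
\mathcal A=\eps^{-1}U\partial_x+\mathcal K,\qquad\mathcal K=a\,\partial_y+\tfrac12\sigma^2\partial_y^2 .
\]
Constants are uniform in small $\eps$ and locally uniform in the other parameters.

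\begin{lemma}\label{lem:erg}
There is a unique invariant law $\nu$, and $\|P_t(z,\cdot)-\nu\|_{TV}\le C(1+|z|^2)e^{-ct}$. In the stationary regime,
\begin{gather*}
\Pb\big(\sup\nolimits_{[0,1]}|Z|>u\big)\le Ce^{-cu^2},\qquad\E\Big(\frac1\eps\int_0^1U_t^2\,dt\Big)^2\le C,\\
\int(1+|z|)^jU^2d\nu\le C_j\eps,\qquad\int\chi(x)U^2d\nu\le C\eps\int|\chi|\,dx,\qquad\Big|\int gU\,d\nu\Big|\le C_g\eps
\end{gather*}
for all $j$ and all smooth compactly supported $\chi,g$.
\end{lemma}

\begin{proof}
For $V=y^2+\eps x^2$ we have $\mathcal AV\le C-V$, and $\mathcal Ae^{cV}\le C-e^{cV}$ for small $c$. Because of the cubic term, $|X_t|\le C(1+\sup_{[t-1,t]}|Y|)$, whatever $X_{t-1}$ is. This gives the tail bound. It also shows that, from a sublevel set of $V$, the process is in a fixed compact set at time $1$ with probability at least $1/2$.

We use Harris' theorem \citep[Theorem 1.5]{HMS}. Given the drift inequality, it yields the asserted convergence once $\|P_2(z,\cdot)-P_2(z',\cdot)\|_{TV}\le1-c$ on each sublevel set of $V$. Its constants depend only on those in the two hypotheses. So it suffices to prove such a bound at time $1$ for $z,z'$ in a compact set.

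With probability at least $c$, the path $Y$ from $z$ stays in a fixed bounded set on $[0,1]$ and in $[2,3]$ on $[1/4,1]$. We build an adapted process $Z'$ from $z'$ as long as these constraints hold. Let $Y'-Y$ go linearly to zero on $[0,1/4]$ and remain zero until time $3/4$. Two solutions of the first equation driven by $Y$ enter $\{x\le-1\}$ within time $C\eps$, and they contract there. Their difference $w$ is thus at most $Ce^{-c/\eps}\le C\eps$ in absolute value on $[3/4,1]$. On this interval put $X'=X+\chi w$ and $Y'=f(X')-\eps\dot X'$, where $\chi(t)$ is a smooth step from $1$ to $0$. Then
\[
Y'-Y=f(X+\chi w)-f(X)-\chi\,(f(X+w)-f(X))-\eps\dot\chi w
\]
has a bounded derivative. Hence $Z'$ solves \eqref{eq:model} with a bounded additional drift in the second equation, which we switch off if a constraint fails. Also $\Pb(Z_1'=Z_1)\ge c$. By Girsanov's theorem, $P_1(z,A)\le1-c+CP_1(z',A)^{1/2}$ for every set $A$. This gives the required bound.

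Stationarity applied to $\int_0^xg(x',y)\,dx'$ gives
\[
\int gU\,d\nu=-\eps\int\mathcal K\Big(\int_0^xg(x',y)\,dx'\Big)d\nu .
\]
We apply this to $g$ itself, to $(1+|z|^2)^jU$ and to $\chi(x)U$. In the last case the right side equals $\eps\int a\,(\int_0^x\chi)\,d\nu$. Finally,
\[
\frac1\eps\int_0^1U_t^2\,dt=\int_0^1U\,dX=\Big[\frac{X^2}2-\frac{X^4}4-XY\Big]_0^1+\int_0^1X\,dY,
\]
which is bounded in $L^2$.
\end{proof}

The lemma implies the following \emph{law of large numbers}. Suppose that the averages of $g_n(Z_i,Z_{i+1})$ over $\lceil1/\Delta\rceil$ consecutive indices are uniformly integrable. Then $n^{-1}\sum_ig_n(Z_i,Z_{i+1})-\E g_n\to0$ in $L^1$. Indeed, after truncation the block averages have exponentially decaying covariances, and the number of blocks tends to infinity.

Next we locate the process near the folds, using sample path arguments in the spirit of \citet{BG}. Put
\[
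\Lambda=\log^2(1/\eps),\qquad\delta=\Lambda\eps^{1/5},\qquad d(z)=1\wedge\max\big(|f'(x)|,\,|U(z)|^{1/2},\,\delta\big).
\]
If $d=d(z)$ is small, then $z$ is within $Cd$ of a fold in $x$ and within $Cd^2$ in $y$. Call $z$ \emph{attracted} if $f'(x)\le-d$ and $|U(z)|\le d^2/100$. Define
\[
L(z)=d^4/\Lambda\quad\text{if $z$ is attracted},\qquad L(z)=c_1\eps/d\quad\text{otherwise},
\]
where $c_1$ is a small constant. An event is \emph{rare} if its probability is $O(\eps^j)$ for every $j$.

\begin{lemma}\label{lem:fold}
Outside a $\nu$-rare set, $z$ or $-z$ is of one of the following types:
\[
\text{(a)}\ \ f'(x)\le C\delta,\ \ |U|\le C\delta^2;\qquad\quad\text{(b)}\ \ |y-y_f|\le\delta^2,\ \ -2x_f\le x\le x_f-10\delta .
\]
A point of type (a) is attracted or has $d(z)\le C\delta$. From a point of type (b), outside a rare event, the process is attracted with $d=1$ throughout $[C\eps/d(z),\sqrt\eps]$. Moreover,
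\begin{equation}\label{eq:count}
\int L^{-1}d\nu\le C\Lambda^5 .
\end{equation}
\end{lemma}

\begin{proof}
Let $t_1=\delta^4/\Lambda^3=\Lambda^2\eps/\delta$. Outside a rare event, the stationary process satisfies $|Y_t-y|\le\delta^2/\Lambda$ on $[-t_1,0]$, where $y=Y_0$.

Suppose first that $y$ is farther than $\delta^2$ from $\pm y_f$. The set $\{|f-y|\le2\delta^2/\Lambda\}$ consists of intervals around the roots of $f-y$, on which $|f'|\ge c\delta$. The process cannot leave a stable interval, and it cannot enter the unstable one. It crosses a component of the complement in time at most
\[
2\eps\int\frac{dx}{|f-y|}\le\frac{C\eps\log(1/\eps)}\delta=o(t_1).
\]
So $Z_0$ is of type (a), unless $X$ stays in the unstable interval during $[-t_1,-t_1/2]$.

That event is rare. We have $dU=(f'(X)U/\eps-a)\,dt-\sigma\,dW$. Put $\lambda_1=c\delta/\eps$. On the bounded set $\{f'\ge c\delta,\ |y|\le1\}$, direct computation gives
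\[
\mathcal A\log(1+\lambda_1U^2/\sigma^2)\ge\lambda_1/2-C\sqrt{\lambda_1}.
\]
The mean exit time from this set is thus at most $C\eps\log(1/\eps)/\delta$, from any starting point. By the Markov property, the probability of staying for time $t_1/2$ is at most $e^{-c\Lambda}$.

Suppose now that $|y-y_f|\le\delta^2$; the case of $-y_f$ is symmetric. Recall that $f(x)-y_f=-(x-x_f)^2(x+2x_f)$. Within time $C\eps/\delta$, $X$ enters $[-2x_f-C\delta^2,\,x_f+10\delta]$, and it then stays there. So $Z_0$ is of type (a) or (b).

The assertion on type (a) follows from the definitions. For type (b), $d(z)$ is of the order of $x_f-x$. By the factorization, the process arrives near $-2x_f$, with $|U|\le1/200$, within time $C\eps/d(z)$. It remains attracted as long as $Y$ moves by less than a small constant.

For \eqref{eq:count} we use the following consequence of $\int U^2d\nu\le C\eps$:
\begin{equation}\label{eq:diss}
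\text{if }\ \Pb_z\Big(\int_0^t|U|\,|dX|\ge c\Big)\ge c\ \text{ for all }z\in A,\quad\text{then }\nu(A)\le Ct .
\end{equation}
Indeed, $\int_0^t|U|\,|dX|=\eps^{-1}\int_0^tU_u^2\,du$ has stationary mean at most $Ct$.

By the previous paragraph and \eqref{eq:diss}, the non-attracted points of type (b) with $d(z)\ge d$ have mass at most $C\eps/d$. Next, let $d\ge\delta$ be small, and start from a point with $d(z)\le d$, say near $(x_f,y_f)$. With probability at least $c$, $Y$ stays within $Cd^2$ of $y_f$ on $[0,2d^4]$ and above $y_f+d^2$ on $[d^4,2d^4]$. This forces a complete spike, because $\eps/d=o(d^4)$. So $\nu(d(z)\le d)\le Cd^4$.

We sum over dyadic values of $d$. The attracted points contribute at most $C\Lambda\log(1/\eps)$ to \eqref{eq:count}. The other points of type (b) contribute at most $C\log(1/\eps)$. The other points of type (a) contribute at most $C\delta^5/\eps=C\Lambda^5$.
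\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
By Lemma~\ref{lem:erg}, both sequences of measures have limit points $\pi,\mu$, with convergence of moments, and $\pi$ is carried by $\{U=0\}$. By Lemma~\ref{lem:fold}, $\mu$ is carried by $\{U=0\}$ and the two spike segments. We pass to the limit in $\int\mathcal Ag\,d\nu=0$ for three kinds of $g$.

First let $g$ be supported in $\{U\ne0\}$. We get $\int U^{-1}\partial_xg\,d\mu=0$. So $\mu=\lambda_\pm|U|\,dx$ on the segment at height $\pm y_f$, for some constants $\lambda_\pm$.

Next take $g=U^2g_0(z)\chi(U/c)$, where $\chi$ is a cutoff equal to $1$ near $0$. Letting $n\to\infty$ and then $c\to0$ gives $2f'\mu=-\sigma^2\pi$ on $\{U=0\}$. Hence $\pi$ is carried by $\{f'<0\}$. The bound on $\int\chi(x)U^2d\nu$ shows that $\mu$ has no atom at a fold. So $\mu=\sigma^2\pi/(2|f'|)$ on $\{U=0\}$.

Last take $g=\chi(x)g_0(y)$, where $\chi$ rises from $0$ to $1$ on $[-x_f/2,x_f/2]$. Only type (b) occurs above this interval, so
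\[
\int\mathcal Kg_0\,d\pi_+=\lambda_+g_0(y_f)-\lambda_-g_0(-y_f).
\]
The choice $g_0=1$ gives $\lambda_+=\lambda_-=:\lambda/2$. Since $\pi_+$ vanishes above $y_f$, we obtain
\[
a_+\pi_+-\tfrac12\sigma^2\pi_+'=\tfrac\lambda2\,1_{(-y_f,y_f)}
\]
in the sense of distributions. The solution which vanishes above $y_f$ is given by \eqref{eq:pi}. The same argument applies to $\pi_-$, and the total mass determines $\lambda$. So the limit points are unique.

The last assertion holds for smooth compactly supported $g$ by Lemma~\ref{lem:erg}. It extends by the Cauchy--Schwarz inequality.
\end{proof}

\paragraph{Localization.} We call a quantity \emph{negligible} if it is $O(\Delta^j)$ for every $j$. By (A2) and (A3), it remains negligible after multiplication by powers of $n$ and $1/\eps$. If $\rho=\infty$, rare events have negligible probability. The set $\{|z|>\log(1/\Delta)\}$ has negligible mass, and we ignore it. We apply Proposition~\ref{prop:step} to the cubic in three situations.
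\begin{itemize}
\item[(L1)] $\ell\le\eps\log K$. While $|Y-y|\le1$, we have $|X|\le C(1+|z|)$. Also $f'\le1$ everywhere.
\item[(L2)] $f'(x)\le-d$ and $|U|\le d^2/100$ for some $d\le1$. While $|Y-y|\le d^2/100$, $X$ stays within $d/20$ of $x$, and $f'\le-d/2$ there.
\item[(L3)] $|f'(x)|\le d$, $|U|\le d^2$ and $\ell\le2c_1\eps/d$ for some $d\le1$. While $|Y-y|\le d^2$, $X$ stays within $d$ of $x$, provided $c_1$ is small.
\end{itemize}
In each case we modify $f$ outside the indicated range, so that its bounds hold globally up to constants. In all the uses below, the constraint on $Y$ fails with negligible probability, also for the perturbed parameters. So the transition law changes by a negligible amount in total variation, and $q$ is unchanged outside an event of negligible probability. When taking expectations we cut $\nabla q$ off where $D$ violates the constraint or $|\zeta|+|\xi|>1/\Delta$. It is then bounded by a power of $1/\Delta$, and these changes have negligible effect.

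By (L1) and (L2), Proposition~\ref{prop:step} applies on $\G_K$ with $M=CK^C$, for $K\le K_n$. If $\rho<\infty$, it applies everywhere with $M=C(1+|z|)^3$.

Now let $\rho=\infty$, $d=d(z)$ and $c\eps\le\ell\le2(\Delta\wedge L(z))$. One of (L1)--(L3) holds, with $K$ constant in (L1). Pass to the variables $(X-x)/d$, $(Y-y)/d^2$ and $t/d^4$. This preserves $\sigma$ and $U^2/\ell$, replaces $\eps$ by $\eps/d^5$, and makes the step at most $2/\Lambda$. Condition $(H_M)$ then holds with $M$ constant if $d<1$, and with $M=C(1+|z|)^3$ if $d=1$. By Proposition~\ref{prop:step}(iii), the squared Hellinger distance between two transition laws is at most
\begin{equation}\label{eq:piece}
C(1+|z|)^C\Big[\Big(1+\frac{U(z)^2}\ell\Big)\log^2\frac{\eps'}\eps+\log^2\frac{\sigma'}\sigma+\frac{(s'-s)^2}\eps+\ell\,|a'-a|^2\Big]
\end{equation}
plus a negligible term. Here $\eps'/\eps\to1$, $\sigma'/\sigma\to1$, $s'-s=o(\sqrt\eps)$ and $a'-a\to0$. If $\eta>1/2$, the bound is trivial.

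We also need a chain rule for the Hellinger distance. An inequality of this kind is due to \citet{Jay}; we include a proof.

\begin{lemma}\label{lem:chain}
Let $P,P'$ be two laws of a finite sequence. Let $h_j$ be the $L^2$ distance between the square roots of the conditional densities of the $j$th term given the preceding ones. Let $h$ be the same distance between $P$ and $P'$. Then $h^2\le10\,\E_P\sum_jh_j^2$.
\end{lemma}

\begin{proof}
Let $M_j$ be the likelihood ratio of the first $j$ terms. Let $T$ be the first $j$ with $M_j>4$, or the last index if there is none. We have $\E_P[\sqrt{M_j}\mid\text{past}]=\sqrt{M_{j-1}}(1-h_j^2/2)$. Therefore
\[
\bar h^2:=2-2\E_P\sqrt{M_T}=\E_P\sum_{j\le T}\sqrt{M_{j-1}}\,h_j^2\le2\,\E_P\sum_jh_j^2 .
\]
Moreover, $h^2-\bar h^2\le2\E_P[\sqrt{M_T};M_T>4]\le4\E_P(\sqrt{M_T}-1)^2\le4\bar h^2$.
\end{proof}

\subsection{Local asymptotic normality}

Put $\tilde\kappa=1+|U|/\sqrt{\eps+\Delta}$. The components of $\sqrt nR_n^{-1}\nabla$ are multiples of the unit directions, with factors at most $C\tilde\kappa$. By Lemma~\ref{lem:erg},
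\begin{equation}\label{eq:kappa}
\int(1+|z|)^j\tilde\kappa^2d\nu\le C_j,\qquad\int(1+|z|)^jb^2\,d\nu\le C_j\Delta .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:discard}]
Write $\alpha=\alpha_n$. If $\rho<\infty$, then $\G_K=\{|z|\le K\}$ for large $K$ and $n$. Also $h_n\le C(1+|z|)^C\alpha\tilde\kappa$, up to a negligible term, and \eqref{eq:kappa} gives the result. From now on $\rho=\infty$.

\textbf{Step 1: a partition of the step.} We start from $[0,\Delta]$. An interval $[t,t+2^{-j}\Delta]$ is kept as a \emph{piece} if $2^{-j}\Delta\le L(Z_t)$, and it is halved otherwise. Going from left to right, the length of the next piece is determined by the states at the endpoints reached so far. Every piece has length at least $c\eps$. By stationarity and \eqref{eq:count}, the mean number of halvings is at most
\begin{equation}\label{eq:halv}
\sum_{j\ge0}2^j\nu(L<2^{-j}\Delta)\le2\Delta\int L^{-1}d\nu\le C\Delta\Lambda^5 .
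\end{equation}
Let $N$ be a power of $2$ within a factor $2$ of $(\rho_n\wedge\Delta^{-1})^{1/5}$. Then $N\to\infty$. Call the first piece of length at least $\Delta/N$ the \emph{marked} piece. It starts at one of the times $t_j=j\Delta/N$.

\textbf{Step 2: a marked piece exists outside a rare event.} If there is none, then $L(Z_{t_j})<\Delta/N$ for all $j<N$. We may assume that all these states are of the types in Lemma~\ref{lem:fold}.

Suppose that $\rho_n\le\eps^{-2/9}$. Then $\Delta/N\le C\eps\rho_n^{4/5}\le C\eps^{37/45}$. Attracted points and points of type (a) have $L\ge c\eps^{4/5}/\Lambda$, which is larger. So $Z_0$ is a non-attracted point of type (b), with $\eps/d(Z_0)=o(\Delta)$. Outside a rare event, $Z_{\Delta/2}$ is then attracted with $d=1$. This contradicts $L(Z_{\Delta/2})<\Delta/N$.

Suppose that $\rho_n>\eps^{-2/9}$. Then $\Delta>\eps^{7/9}$, and $N$ is at least a positive power of $1/\eps$. Every $Y_{t_j}$ is within distance
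\[
C\big(\delta^2+\sqrt{\Lambda\Delta/N}\big)=o\big(\sqrt{\Delta/\Lambda}\big)
\]
of $\pm y_f$. The total drift of $Y$ over the step is also $o(\sqrt{\Delta/\Lambda})$. Select $\lfloor\Lambda\rfloor$ of the times $t_j$, at least $\Delta/(2\Lambda)$ apart. At each selected time after the first, $Y_0+\sigma W$ satisfies the resulting constraint with conditional probability at most $1/2$. So this event is rare too.

\textbf{Step 3: comparison of two sequences.} Write $\eps/\eps'=1+\iota$, so that $\iota=O(\alpha)$. The law $p_{\theta'}(z,\cdot)$ is the law at time $(1+\iota)\Delta$ of the system with coefficients
\begin{equation}\label{eq:aux}
\eps,\qquad\sigma'/\sqrt{1+\iota},\qquad s',\qquad a'/(1+\iota).
\end{equation}
Let $P_z$ be the law of the states at the endpoints of the pieces under $\theta_n$. Define $P_z'$ by the same rule, with the same function $L$ and the same nominal lengths, but with two changes. Each piece is run with the coefficients \eqref{eq:aux}, and the duration of the marked piece is changed by $\iota\Delta$. This is possible because $N\iota\to0$.

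Let $\mathsf h$ be the Hellinger distance between $P_z$ and $P_z'$, and let $A$ be the event that no piece is marked. Under $P_z$, the last state has law $p_\theta(z,\cdot)$. Under $P'_z$, its law is within $P_z'(A)$ of $p_{\theta'}(z,\cdot)$ in total variation. Since $P_z'(A)\le2P_z(A)+2\mathsf h^2$, we get
\[
h_n(z)^2\le C\mathsf h^2+CP_z(A).
\]
By Step 2, the last term has negligible mean. We bound $\mathsf h^2$ by Lemma~\ref{lem:chain} and \eqref{eq:piece}.

On an unmarked piece starting from $z$, the value of $\eps$ is unchanged, and the cost is at most $C\alpha^2(1+|z|)^C$. On a marked piece of length $\ell$, the change of duration amounts to relative changes $O(\alpha\Delta/\ell)$ of $\eps$, $\sigma$ and $a$. Its cost is at most
\[
C\alpha^2(1+|z|)^C(\Delta/\ell)^2\big(1+U(z)^2/\ell\big).
\]

Consider first the starting points with $L(Z_0)<\Delta$. By \eqref{eq:halv}, their mass is at most $C\Delta\Lambda^5$, and their unmarked pieces contribute at most $C\alpha^2\Delta\Lambda^C$. For the marked piece, we bound the term containing $U^2$ by the sum over all the times $t_j$, and we use stationarity. Its contribution is at most
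\[
C\alpha^2\big(N^2\Delta\Lambda^C+N^4\eps/\Delta\big).
\]
Both contributions are $o(\alpha^2)$, by the choice of $N$ and because $\Lambda\le p^2\log^2(1/\Delta)$.

If $L(Z_0)\ge\Delta$, there is a single piece. Such points of $\G_K^c$ contribute at most
\[
C\alpha^2\int_{\G_K^c}(1+|z|)^C(1+U^2/\Delta)\,d\nu\le C\alpha^2\big(\nu(\G_K^c)^{1/2}+1/\rho_n\big).
\]
By Proposition~\ref{prop:limit}, $\limsup_n\nu(\G_K^c)\to0$ as $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lan}]
Let $g_i=R_n^{-1}\nabla q_{\theta_n}(Z_i,Z_{i+1})$, and let $\E_i$ be the conditional expectation given the past at time $i\Delta$.

\textbf{Step 1: the information.} Fix a large $K$. By Proposition~\ref{prop:step}(ii) and \eqref{eq:kappa}, we may compute the limit of $n\E[g_0g_0^T;Z_0\in\G_K]$ with $\zeta,\xi$ independent and standard normal. By \eqref{eq:mv}, we may also replace $m$ by $\bar x_\Delta$. In \eqref{eq:score}, the drift part is orthogonal to the rest and gives the stated block. For the first three parameters, the covariance is the mean over $\zeta$ of
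\begin{equation}\label{eq:gauss}
\frac{\partial\bar x_\Delta\,\partial'\bar x_\Delta}{\sigma^2v}+2\,\partial\log(\sigma\sqrt v)\,\partial'\log(\sigma\sqrt v)+2\,\partial\log\sigma\,\partial'\log\sigma .
\end{equation}

Let $\rho<\infty$. In the time $u=t/\Delta$, the chord solution is a smooth function of $(\rho_n,z,D)$, including at $\rho_n=0$. We have
\[
v=\Delta\rho_n^2\,\mathrm{Var}\int_0^1e^{\rho_n\int_u^1f'(\bar x)}B_u\,du,\qquad
\eps\partial_\eps\bar x_\Delta=-\rho_n\Big(U(z)\,e^{\rho_n\int_0^1f'(x^0)}+DF\Big).
\]
Here $x^0$ is the solution for $D=0$, and $F$ is smooth in $(\rho_n,z,D)$. After normalization, the mean of \eqref{eq:gauss} therefore has the form $A_0+A_1U/\sqrt\eps+A_2U^2/\eps$. The matrices $A_j$ converge uniformly on $\G_K$ to continuous limits. By Proposition~\ref{prop:limit}, the integral converges to $\int_{\G_K}A_0\,d\pi+\int_{\G_K}A_2\,d\mu$.

Only the entry $(1,1)$ of $A_2$ is nonzero. It equals
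\[
\frac1{(1+\rho)\sigma^2}\Big[\mathrm{Var}\int_0^1e^{-\rho\int_0^uf'(x^0)}B_u\,du\Big]^{-1}.
\]
On a spike segment, $\mu=\frac\lambda2\dot x_*(t)^2dt$ and the exponential equals $\dot x_*(t)/\dot x_*(t+\rho u)$. So the two segments give $\lambda\Gamma(\rho)/((1+\rho)\sigma^2)$. Note that
\[
\Gamma(0)=12\int_{-2x_f}^{x_f}|f-y_f|\,dx=9 .
\]
On a stable branch, the variance equals $e^{2r}\psi(r)/r^2$ and $\mu=\sigma^2\pi/(2|f'|)$. This gives the term containing $re^{-2r}$. At a point of such a branch, to first order in $D$,
\[
|\eps\partial_\eps\bar x_\Delta|=\frac{r|\varphi'(r)D|}{|f'|},\qquad\text{and at }D=0,\qquad
v=\frac{\Delta\psi(r)}{f'^2},\quad\partial_s\bar x_\Delta=-\frac{1-e^{-r}}{|f'|}.
\]
Since $\eps\partial_\eps=-r\partial_r$, substitution in \eqref{eq:gauss} gives the other terms. For $\rho=0$ we use $\psi(r)\sim r^2/12$.

Let $\rho=\infty$. By \eqref{eq:Unorm} and \eqref{eq:der}, on $\G_K$,
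\[
|\eps\partial_\eps\bar x_\Delta|/\sqrt v\le C_K\sqrt\eps\,(|U|+|D|)/\Delta,
\]
which tends to zero in $L^2$. As $U$ and $D$ tend to zero, $\bar x_t\to x$ and $\eps\partial_\eps\bar x_t\to0$ uniformly in $t$. Substitute $t=\Delta-\eps t'$ in the integrals defining $v$ and its derivative. Dominated convergence gives
\[
v/\eps\to1/(2|f'|^3),\qquad\eps\partial_\eps\log v\to1,\qquad\partial_s\bar x_\Delta\to-1/|f'| .
\]
This yields the stated entries.

In both cases the limit $I^K$ tends to $I$ as $K\to\infty$. The upper $2\times2$ block of $I$ is $\mathrm{diag}(0,2)$ plus a nonnegative matrix, and $I_{11}>0$. Also $I_{33}>0$, and $x$ is not constant under $\pi$. Hence $I$ is positive definite.

\textbf{Step 2: limit theorems for fixed $K$.} On $\G_K$ we have $n\E_i|g_i|^2\le C_K\tilde\kappa(Z_i)^2$. The block averages of these variables are uniformly integrable. For $\rho=\infty$ this is clear, since $\tilde\kappa\to1$ in $L^2(\nu)$. For $\rho<\infty$, formula \eqref{eq:U} shows that
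\[
U(Z_i)^2\le C_K\Big(\Delta+\frac1\Delta\E_i\int_{i\Delta}^{(i+1)\Delta}U_t^2\,dt\Big)\qquad\text{on }\G_K .
\]
For nonnegative variables $w_i$, the dual Doob inequality gives $\|\sum\E_iw_i\|_2\le2\|\sum w_i\|_2$. So the block averages are bounded in $L^2$, by Lemma~\ref{lem:erg}.

The law of large numbers now gives $\sum_i1_{\G_K}(Z_i)\E_ig_ig_i^T\to I^K$. Also
\[
\sum_i\E[|g_i|^4;Z_i\in\G_K]\le\frac{C_K}{n(\eps+\Delta)}\to0 .
\]
By Proposition~\ref{prop:step}(ii) and \eqref{eq:kappa},
\begin{equation}\label{eq:bias}
\sum_i\E\big[|\E_ig_i|;Z_i\in\G_{K_n}\big]\le CK_n^C\sqrt{n\Delta}\int\tilde\kappa b\,d\nu\le CK_n^C\sqrt n\,\Delta\to0 .
\end{equation}
Hence $\sum1_{\G_K}g_ig_i^T\to I^K$ and $\max1_{\G_K}|g_i|\to0$. By the martingale central limit theorem, $\sum1_{\G_K}g_i\to\mathcal N(0,I^K)$.

\textbf{Step 3: passage from $K$ to $K_n$.} Take $\alpha_n=\Delta^2$ and $u_n=u$ in Lemma~\ref{lem:discard}. On $\G_{K_n}$, Proposition~\ref{prop:step}(iii) and \eqref{eq:kappa} show that $2h_n/\alpha_n$ and $(n\E_0(u\cdot g_0)^2)^{1/2}$ differ by $o(1)$ in $L^2(\nu)$. Therefore
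\begin{equation}\label{eq:tail}
\lim_{K\to\infty}\limsup_{n\to\infty}\ n\,\E\big[|g_0|^2;Z_0\in\G_{K_n}\setminus\G_K\big]=0 .
\end{equation}
Together with \eqref{eq:bias}, this extends the conclusions of Step 2 to $\G_{K_n}$, with limit $I$. The first two limits of the theorem follow.

\textbf{Step 4: the likelihood.} Take $\alpha_n=n^{-1/2}$. For fixed $K$, we have $\eta\le C_K(n\Delta)^{-1/2}\to0$ on $\G_K$. We use Proposition~\ref{prop:step}(iii) on $\G_K$, and Lemma~\ref{lem:discard} and \eqref{eq:tail} outside it. This gives
\begin{equation}\label{eq:dqm}
n\int\Big\|\sqrt{p_{\theta'_n}}-\sqrt{p_{\theta_n}}-\tfrac12\,1_{\G_{K_n}}u_n^TR_n^{-1}\nabla q_{\theta_n}\sqrt{p_{\theta_n}}\Big\|_{L^2}^2d\nu\to0 .
\end{equation}
Let $w_i=(p_{\theta_n'}/p_{\theta_n})^{1/2}(Z_i,Z_{i+1})-1$, so that $\E_iw_i=-h_n(Z_i)^2/2$. By \eqref{eq:dqm} and Steps 2 and 3, we have $\max|w_i|\to0$ and
\[
2\sum_i(w_i-\E_iw_i)=u_n^T\Psi_n+o_{\Pb}(1).
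\]
Both $\sum w_i^2$ and $\sum h_n(Z_i)^2$ equal $\frac14u_n^TIu_n+o_{\Pb}(1)$. Expanding the logarithm gives
\[
2\sum_i\log(1+w_i)=u_n^T\Psi_n-\tfrac12u_n^TIu_n+o_{\Pb}(1).
\]

It remains to treat the initial law. Start both chains from $\nu_{\theta_n}$ and run $n_1=\lceil\sqrt{n/\Delta}\rceil$ steps. By Lemma~\ref{lem:chain}, their squared Hellinger distance is $O(n_1/n)\to0$. The first chain still has law $\nu_{\theta_n}$. The law of the second is within $Ce^{-cn_1\Delta}\to0$ of $\nu_{\theta_n'}$. So $\|\nu_{\theta_n'}-\nu_{\theta_n}\|_{TV}\to0$, and $Z_0$ contributes $o_{\Pb}(1)$ to the log-likelihood ratio.
\end{proof}

\subsection{Consistency and asymptotic normality of the estimator}

\begin{proof}[Proof of Lemma~\ref{lem:prelim}]
We first show that
\begin{equation}\label{eq:mom}
\E\big[|U_0|^j;\,2\le X_0\le3\big]\le C_j\eps^{j/2}.
\end{equation}
Suppose that $X_0\in[2,3]$, and apply Lemma~\ref{lem:fold} at the times $0$ and $-\sqrt\eps$. Outside a rare event, $Y\in[-25,-5]$ and $X\in[1,4]$ throughout $[-\sqrt\eps,0]$. The dynamics is contracting there, and \eqref{eq:Unorm} with $\ell=\sqrt\eps$ gives \eqref{eq:mom}.

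The usual expansion of the squared increments gives
\[
\tilde\sigma^2-\sigma^2=O_{\Pb}(n^{-1/2}+\Delta)=O_{\Pb}(n^{-1/2}),
\]
provided that $\E[(a(Z_t)-a(Z_0))W_\Delta]$ is controlled. We check this directly. Put $D_i=Y_{i+1}-Y_i$. By It\^o's formula,
\[
D_i^2-\sigma^2\Delta=2\sigma\int(Y_t-Y_i)\,dW_t+2\int(Y_t-Y_i)\,a(Z_t)\,dt,
\]
with integrals over the $i$th step. After centering by $\E_i$, the right side is a martingale difference of size $O(\Delta)$ in $L^2$, which contributes $O_{\Pb}(n^{-1/2})$ to $\tilde\sigma^2$. Its conditional mean is $2\E_i\int(Y_t-Y_i)(a(Z_t)-a(Z_i))\,dt+O(\Delta^2)$.

If $\rho<\infty$, then $|Z_t-Z_i|=O(b)$, and this mean is $O(\Delta^2)$ in $L^1$ by \eqref{eq:kappa}. Let $\rho=\infty$. Apart from negligible terms, there are three cases.
\begin{itemize}
\item The starting points with $L(z)<\Delta$ have mass at most $C\Delta\Lambda^5$. They contribute $O(\Delta^{5/2}\Lambda^C)$.
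\item From an attracted point with $L(z)\ge\Delta$, (L2) gives $|X_t-x|\le C(|U(z)|+\sup|Y-y|)/d(z)$.
\item From any other point with $L(z)\ge\Delta$, the same bound follows from (L3), since $\Delta/\eps\le c_1/d(z)$.
\end{itemize}
The proof of Lemma~\ref{lem:fold} shows that $\nu(d(z)\le d)\le Cd^4$, so $\int d^{-2}d\nu\le C$. The last two cases therefore contribute $O(\Delta^2)$. This proves the bound on $\tilde\sigma^2$.

By the law of large numbers, \eqref{eq:mom} and Proposition~\ref{prop:limit},
\[
|J|/n\to\pi(2\le x\le3)>0,\qquad\tilde s-s=o_{\Pb}(\sqrt\eps),\qquad\tilde\eps/\eps\to1 .
\]
Outside an event of negligible probability, Proposition~\ref{prop:step} applies to every $i\in J$, with $M=C(1+|Z_i|)^3$. We use (L1) if $\rho<\infty$, and Lemma~\ref{lem:fold} with (L2) if $\rho=\infty$. The errors in the regression are Brownian increments multiplied by $\sigma/\Delta$, plus terms $O(b)$. Its normalized design matrix has a nonsingular limit. By \eqref{eq:kappa} and (A2), the error of $(\tilde\gamma,\tilde\beta)$ is
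\[
O_{\Pb}\big((n\Delta)^{-1/2}+\sqrt\Delta\big)=O_{\Pb}\big((n\Delta)^{-1/2}\big).
\]

For the remaining parameters use the coordinates $\vartheta=(\log(\eps'/\eps),(s'-s)/\sqrt\eps)$, and put $w=\rho_n/(1+\rho_n)$. In both coordinates we need an error $O_{\Pb}(\sqrt{w/n})$. Let
\[
\mathcal C_n(\vartheta)=-\frac wn\sum_{i\in J}q_{\theta'}(Z_i,Z_{i+1}),
\]
first with the true value of $\sigma$. On $\{|\vartheta|\le1\}$, \eqref{eq:Unorm} and \eqref{eq:der} bound the derivatives of orders one to three of $\sqrt w\,m/\varsigma$ and of $\log v$ by polynomials in $|Z_i|$, $|U(Z_i)|/\sqrt\eps$ and $|\zeta|$. By \eqref{eq:mom}, the third derivatives of $\mathcal C_n$ are therefore uniformly $O_{\Pb}(1)$.

Proposition~\ref{prop:step}(i) and (ii) give $\nabla\mathcal C_n(0)=O_{\Pb}(\sqrt{w/n})$, as in \eqref{eq:bias}. The Hessian of $-q$ equals \eqref{eq:gauss} plus multiples of $\xi$ and $\xi^2-1$ whose coefficients depend only on $z$ and $D$. By Step 2 of the proof of Proposition~\ref{prop:step}, these additional terms, multiplied by $w$, have vanishing mean. So $\nabla^2\mathcal C_n(0)$ converges to the matrix $\mathrm{diag}(I_{11},I_{33})$ with all integrals restricted to $2\le x\le3$ and no spike term. This matrix is positive definite. Replacing $\sigma$ by $\tilde\sigma$ changes the gradient by $O_{\Pb}(\sqrt{w/n})$ and the Hessian by $o_{\Pb}(1)$.

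Consequently, with probability arbitrarily close to one, $\mathcal C_n$ is strongly convex on a small fixed ball around $0$. It has exactly one critical point there, at distance $O_{\Pb}(\sqrt{w/n})$ from $0$. The point $(\tilde\eps,\tilde s)$ has coordinates $o_{\Pb}(1)$, so this critical point is $(\check\eps,\check s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Let $\theta_n'=\theta_n+R_n^{-1}u_n$ be deterministic, with $u_n$ bounded. This sequence satisfies (A3) with the same limits, and $R_n(\eps_n')R_n^{-1}$ tends to the identity. By Theorem~\ref{thm:lan}, the laws under $\theta_n$ and $\theta_n'$ are mutually contiguous.

For $u\in\mathbb R^5$, expand the likelihood ratio of $\theta_n'+R_n^{-1}u$ against $\theta_n'$ in two ways: once around $\theta'_n$, and once as a quotient of two ratios around $\theta_n$. Comparing the expansions gives
\[
R_n^{-1}S_n(\theta_n')=\Psi_n-Iu_n+o_{\Pb}(1).
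\]
By contiguity, we also have $R_n^{-1}F_n(\theta_n')R_n^{-1}\to I$.

By Lemma~\ref{lem:prelim}, with probability arbitrarily close to one, $\bar\theta$ takes one of a bounded number of deterministic values of this form. So both relations hold at $\bar\theta$, with $\bar u=R_n(\bar\theta-\theta_n)$. Hence
\[
R_n(\hat\theta-\theta_n)=\bar u+I^{-1}(\Psi_n-I\bar u)+o_{\Pb}(1)=I^{-1}\Psi_n+o_{\Pb}(1).
\]
The resulting convergence in law holds along every sequence satisfying (A3). It is therefore uniform on the neighbourhoods in \eqref{eq:minimax}, which gives equality there for bounded continuous losses. Finally, for $\rho=\infty$,
\[
\begin{pmatrix}1/2&1\\1&4\end{pmatrix}^{-1}=\begin{pmatrix}4&-1\\-1&1/2\end{pmatrix},
\]
and the last three limits follow.
\end{proof}

\end{document}
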